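# A Short Regret Analysis of Risk-Constrained Thompson Sampling for Gaussian CVaR Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a risk-constrained bandit problem, the learner seeks a small average loss while keeping the Conditional Value at Risk (CVaR) below a threshold. Chang, Zhu and Tan (2020) proposed the Thompson sampling algorithm CVaR-TS for Gaussian arms and gave logarithmic bounds on its regret. We give a short, self-contained proof of their main bound, with the same constants. The difficult step is to control how long the optimal arm can be neglected. We reduce it to one application of the Cauchy–Schwarz inequality and two moment generating functions, with no case analysis and no lower bound on a Gaussian or Gamma tail. The theorem needs a hypothesis that the original statement omits and the original proof uses: the optimal arm has variance at most one. We show that the regret is polynomial otherwise, so the hypothesis cannot be removed.

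## 1. Introduction

Thompson sampling draws a plausible parameter for each arm of a multi-armed bandit (MAB) and plays the arm whose draw looks best. A regret analysis must show that bad arms soon stop looking good, and that the optimal arm recovers from unlucky early observations. The first task is a routine use of concentration. The second is harder. If the optimal arm produces a favourable draw with posterior probability $p$, then the expected wait for such a draw is $(1-p)/p$. One must average these odds over the data, including data for which $p$ is tiny.

For CVaR-TS, the odds depend on both the empirical mean and the empirical variance, and bounding them is the longest part of the analysis of Chang et al. (2020). We observe that the odds are at most an integral of ratios of the posterior density at two *fixed* points. Normalising constants cancel in such a ratio, and its expectation is a value of a moment generating function.

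### 1.1. Related Work

The problem is due to Kagrecha et al. (2020). The algorithm, the bounds in Theorems 1–3, and the parameter $\xi$ that divides the gap between mean and variance are due to Chang et al. (2020). Following Zhu and Tan (2020), they bound the expected odds by dividing the range of the empirical statistics into four regions and integrating tail estimates over each. Ang et al. (2021) invoke the computation of Zhu and Tan for entropic risk. Shah et al. (2025) analyse the same sampler for the Sharpe ratio, also through two-sided tail bounds.

For risk-neutral Gaussian bandits with unknown variances, Honda and Takemura (2014) use a four-term split and two-sided bounds on Student tails. Jaiswal et al. (2023) single out posterior anti-concentration as the critical step in analyses of this kind. Baudry et al. (2023) obtain simpler analyses by modifying the algorithm. Chang and Tan (2022) and Chang (2026) treat general risk measures with Dirichlet samplers, which differ from CVaR-TS.

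Several of our ingredients are known. Lemma 1 adapts the decomposition of Agrawal and Goyal (2013); see also Lattimore and Szepesvári (2020, Theorem 36.2). Lemma 3 is a standard concentration argument, as in Honda and Takemura (2014). Bounding the denominator of a posterior by convexity is familiar in Bayesian asymptotics (Ghosal et al., 2000, Lemma 8.1). Posterior ratios also appear in the analyses of Thompson sampling with special priors by Bubeck and Liu (2013) and Liu and Li (2016). The new step here is the proof of Lemma 2, for which we know no earlier source.

It is also known that underestimating the variance can cause polynomial regret (Fan and Glynn, 2021). Guo et al. (2026, Theorem 12) give the exponent for two-armed risk-neutral Thompson sampling. Theorem 4 is the corresponding lower bound for CVaR-TS.

### 1.2. Contributions

- **A short proof.** We prove the risk regret bound of Chang et al. (2020, Theorem 1). The only distributional facts used are the joint law of the Gaussian sample mean and variance, and the Gaussian and chi-squared moment generating functions. The same lemmas give the two bounds for feasible instances.
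- **The range of validity.** As printed, that theorem allows the optimal arm to have variance greater than one, and it is false in that case. Our proof covers every remaining instance, including variance exactly one, and puts no restriction on the variances of the other arms.

Sections 2 and 3 describe the problem and the algorithm. Section 4 states the results, Section 5 outlines the argument, and Section 6 concludes. Complete proofs are in the supplementary material.

## 2. Problem formulation

There are $K\ge2$ arms, indexed by $[K]=\{1,\dots,K\}$. The $m$-th pull of arm $i$ returns the loss $X_{i,m}\sim\mathcal N(\mu_i,\sigma_i^2)$, where $\sigma_i>0$, and all losses are independent. Fix $\alpha\in(1/2,1)$, let $\Phi$ be the standard normal distribution function, and put

$$
a=\frac{\alpha}{1-\alpha},\qquad b=c_\alpha^*=\frac{e^{-\Phi^{-1}(\alpha)^2/2}}{(1-\alpha)\sqrt{2\pi}},\qquad c(\mu,\sigma)=a\mu+b\sigma .
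$$

As in Chang et al. (2020), the risk of arm $i$ is $c_i=c(\mu_i,\sigma_i)$. The usual definition of CVaR gives $\mu_i+b\sigma_i$ instead. Our proofs of the regret bounds work for all $a,b>0$, so they cover both expressions.

**Definition 1.** Given a threshold $\tau$, the *feasible* arms are $\mathcal K_\tau=\{i:c_i\le\tau\}$. The instance is *feasible* if $\mathcal K_\tau\neq\emptyset$, and the set $\mathcal K^*$ of *optimal* arms then consists of the feasible arms of least mean. Otherwise the instance is *infeasible*, and $\mathcal K^*$ consists of the arms of least risk.

Arm 1 denotes an optimal arm. Chang et al. take it to be unique; we need uniqueness only in Theorem 4.

**Definition 2.** Let $T_{i,n}$ count the pulls of arm $i$ in rounds $1,\dots,n$. Write $\Delta_{\mathrm r}(i)=c_i-c_1$, $\Delta_\tau(i)=c_i-\tau$ and $\Delta(i)=\mu_i-\mu_1$. The *risk regret* of an infeasible instance is

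$$
\mathcal R_n^{\mathsf{risk}}=\sum_{i\notin\mathcal K^*}\mathbb E[T_{i,n}]\,\Delta_{\mathrm r}(i).
$$

The *infeasibility regret* and *suboptimality regret* of a feasible instance are

$$
\mathcal R_n^{\mathsf{inf}}=\sum_{i\notin\mathcal K_\tau}\mathbb E[T_{i,n}]\,\Delta_\tau(i),\qquad
\mathcal R_n^{\mathsf{sub}}=\sum_{i\in\mathcal K_\tau\setminus\mathcal K^*}\mathbb E[T_{i,n}]\,\Delta(i).
$$

## 3. The CVaR-TS Algorithm

Let $\hat\mu_{i,s}$ be the average of the first $s$ losses of arm $i$, and let $S_{i,s}=\sum_{m\le s}(X_{i,m}-\hat\mu_{i,s})^2$. After $s$ pulls, the updates of Chang et al. (2020) give the following law for a sampled mean and precision $(\theta,\kappa)$:

$$
\Pi_{i,s}=\mathcal N\Big(\hat\mu_{i,s},\frac1s\Big)\otimes\mathrm{Gamma}\Big(\frac{s+1}2,\frac{1+S_{i,s}}2\Big).
$$

The Gamma parameters are shape and rate. The *score* of a sample is $c(\theta,\kappa^{-1/2})$.

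**Algorithm 1 (CVaR-TS).** Play each arm once. Then, in each round $t>K$:

1. Draw $(\theta_{i,t},\kappa_{i,t})\sim\Pi_{i,T_{i,t-1}}$ independently for all $i\in[K]$.
2. If some arms have score at most $\tau$, play the one among them with least $\theta_{i,t}$.
3. Otherwise, play the arm with least score.

We use only one property of this rule. Call a set $U\subseteq\mathbb R\times(0,\infty)$ *preferred* if, whenever some arm's sample lies in $U$, the played arm's sample lies in $U$. For every $L\ge\tau$, the set

$$
U_L=\{(\theta,\kappa):c(\theta,\kappa^{-1/2})\le L\}
$$

is preferred, because the played arm either has score at most $\tau$ or has the least score. By step 2, $U_\tau\cap\{\theta\le m\}$ is also preferred for every $m\in\mathbb R$.

## 4. Regret Bounds of CVaR-TS and a Lower Bound

Let $h(x)=\frac12(x-1-\log x)$, and let $h_+^{-1}$ be the inverse of its restriction to $[1,\infty)$.

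**Theorem 1.** *Fix $\xi\in(0,1)$. In an infeasible instance with $\sigma_1\le1$, CVaR-TS satisfies*

$$
\limsup_{n\to\infty}\frac{\mathcal R_n^{\mathsf{risk}}}{\log n}\le\sum_{i\notin\mathcal K^*}\max\{A^i_{\alpha,\xi},B^i_{\alpha,\xi}\}\,\Delta_{\mathrm r}(i),
$$

*where*

$$
A^i_{\alpha,\xi}=\frac{2a^2}{\xi^2\Delta_{\mathrm r}(i)^2},\qquad
B^i_{\alpha,\xi}=1\Big/h\bigg(\frac{b^2\sigma_i^2}{\big(b\sigma_i-(1-\xi)\Delta_{\mathrm r}(i)\big)^2}\bigg).
$$

*Moreover, for $i\notin\mathcal K^*$, the number*

$$
\xi_\alpha=1-\frac{b\sigma_i}{\Delta_{\mathrm r}(i)}\bigg(1-\frac1{\sqrt{h_+^{-1}(1/A^i_{\alpha,1})}}\bigg)
$$

*tends to $1^-$ as $\alpha\to1^-$, and $B^i_{\alpha,\xi_\alpha}\le A^i_{\alpha,\xi_\alpha}$ whenever $\xi_\alpha$ lies in the allowed range $(0,1)$.*

In the definition of $B^i_{\alpha,\xi}$ we use the conventions $1/0=\infty$ and $1/h(\infty)=0$.

**Remark 1.** Chang et al. state this theorem for variances bounded by some $\sigma_{\max}^2>1$. Their proof uses $\sigma_1\le1$ in Part A of their Lemma 3, where $\exp(-s(\mu-\mu_1)^2/(2\sigma_1^2))$ is bounded by $\exp(-s(\mu-\mu_1)^2/2)$. Theorem 4 shows that this condition is necessary.

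**Remark 2.** The proof shows that $\xi_\alpha\in(0,1)$ for all $\alpha$ near 1, and for all $\alpha\in(1/2,1)$ if $\sigma_i^2\le\pi$. It also shows that $B^i_{\alpha,\xi_\alpha}=A^i_{\alpha,1}$. Some restriction on $\xi_\alpha$ is therefore needed: for fixed $\alpha$ and gap, a large $\sigma_i$ makes $\xi_\alpha<-1$, and then $B^i_{\alpha,\xi_\alpha}>A^i_{\alpha,\xi_\alpha}$.

**Theorem 2.** *In a feasible instance with $\sigma_1\le1$, the conclusions of Theorem 1 hold with $\mathcal R_n^{\mathsf{inf}}$, $\mathcal K_\tau$ and $\Delta_\tau(i)$ in place of $\mathcal R_n^{\mathsf{risk}}$, $\mathcal K^*$ and $\Delta_{\mathrm r}(i)$.*

**Theorem 3.** *In a feasible instance with $\sigma_1\le1$ and $c_1<\tau$, CVaR-TS satisfies*

$$
\limsup_{n\to\infty}\frac{\mathcal R_n^{\mathsf{sub}}}{\log n}\le\sum_{i\in\mathcal K_\tau\setminus\mathcal K^*}\frac2{\Delta(i)}.
$$

The original statement of Theorem 3 also allows $c_1=\tau$. We make no claim about the suboptimality regret in that case.

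**Theorem 4 (Lower Bound).** *In an infeasible instance whose unique optimal arm has $\sigma_1>1$, CVaR-TS satisfies*

$$
\mathcal R_n^{\mathsf{risk}}\ge n^{1-1/\sigma_1^2-o(1)}.
$$

**Remark 3.** For any $\sigma>1$, the two arms $\mathcal N(0,\sigma^2)$ and $\mathcal N(1,\sigma^2)$ with $0<\tau<b\sigma$ thus contradict Theorem 1 with its variance hypothesis removed.

## 5. Proof Outline of Theorem 1 and Extensions

A pull of arm $i$ occurs either in a round with no sample in a given preferred set, or in a round where the sample of arm $i$ lies in that set. Counting the two kinds of round gives the following lemma.

**Lemma 1.** *Let $U$ be a preferred Borel set with nonempty interior, and put $p_{j,s}=\Pi_{j,s}(U)$. Then $\mathbb E[T_{i,n}]\le1+\Lambda_1+\Lambda_2$, where*

$$
\Lambda_1=\sum_{s\ge1}\mathbb E\Big[\frac1{p_{1,s}}-1\Big],\qquad
\Lambda_2=\sum_{s=1}^n\mathbb E\big[\min\{1,np_{i,s}\}\big].
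$$

Chernoff bounds control $\Lambda_2$, which supplies the logarithmic term.

For $\Lambda_1$, let $f$ be a random probability density. Let $J\subseteq I$ be fixed intervals such that $J$ has length $\delta$ and $f>0$ on $J$. Cauchy–Schwarz gives $\delta^2\le\int_Jf\cdot\int_J1/f\le\int_If\cdot\int_J1/f$. Hence, by Tonelli's theorem,

$$
\mathbb E\bigg[\frac1{\int_If}-1\bigg]
=\mathbb E\bigg[\frac{\int_{I^c}f}{\int_If}\bigg]
\le\frac1{\delta^2}\int_J\int_{I^c}\mathbb E\bigg[\frac{f(x)}{f(y)}\bigg]\,dx\,dy. \tag{1}
$$

We apply (1) to each factor of $\Pi_{1,s}$, placing $J$ strictly between the true parameter and $I^c$. The expected ratio is then explicit and exponentially small in $s$, so $\Lambda_1<\infty$. Table 1 compares the two proofs.

| Step | Chang et al. (2020) | This paper |
|---|---|---|
| Cases for the optimal arm's data | Four regions | None |
| Lower bound on posterior mass | Gaussian and Gamma tail lower bounds, and median estimates | Cauchy–Schwarz |
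| Averaging over the data | Integrals against the joint density of the statistics | Two moment generating functions |
| Non-optimal arms | Thresholds $h_\pm^{-1}(\log(2n)/s)$ and a slack depending on $n$ | Fixed thresholds |

*Table 1. Ingredients of the two proofs of Theorem 1.*

**Extensions.** Lemmas 1–3 and the resulting bound (5) use only that $c$ is continuous and nondecreasing in both arguments. They therefore also apply to $c(\mu,\sigma)=\mu+\lambda\sigma^2$ with $\lambda>0$, which covers the mean-variance and the entropic risk of Gaussian losses.

To allow $\sigma_1>1$, one can draw $\theta$ with variance $v^2/s$ for some $v\ge\sigma_1$, such as $v=\sigma_{\max}$. This replaces $s$ by $s/v^2$ in the mean computation of Lemma 2, and $u^2$ by $u^2/v^2$ in the conclusion of Lemma 3. The regret bound of Theorem 1 then holds with $v^2A^i_{\alpha,\xi}$ in place of $A^i_{\alpha,\xi}$.

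## 6. Conclusion

The risk regret bound for CVaR-TS follows from a counting argument, Chernoff bounds and inequality (1). The condition $\sigma_1\le1$ enters in a single line, and it marks the boundary between logarithmic and polynomial regret. Since (1) requires only expected density ratios, it may also shorten analyses for other conjugate families.

# Supplementary Material

## A. Proof of Theorem 1

We use the classical fact that $\hat\mu_{i,s}\sim\mathcal N(\mu_i,\sigma_i^2/s)$ and $S_{i,s}/\sigma_i^2\sim\chi^2_{s-1}$ are independent, where $\chi_0^2$ is the point mass at zero. For $Z\sim\mathcal N(0,1)$ and $W\sim\chi_d^2$,

$$
\mathbb E e^{\lambda Z}=e^{\lambda^2/2}\quad(\lambda\in\mathbb R),\qquad
\mathbb E e^{\lambda W/2}=(1-\lambda)^{-d/2}\quad(\lambda<1). \tag{2}
$$

Markov's inequality, with $\lambda=-x$ and $\lambda=1-1/r$ respectively, gives

$$
\begin{aligned}
\mathbb P(Z\le-x)&\le e^{-x^2/2}&&(x\ge0),\\
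\mathbb P(W\ge rd)&\le e^{-dh(r)}&&(r>1),\\
\mathbb P(W\le rd)&\le e^{-dh(r)}&&(0<r<1).
\end{aligned}\tag{3}
$$

*Proof of Theorem 1.* Fix $i\notin\mathcal K^*$, and suppose that $u>0$ and $r>1$ satisfy

$$
c\big(\mu_i-u,\sigma_i/\sqrt r\big)>\max\{\tau,c_1\}. \tag{4}
$$

Choose $L$ strictly between the two sides and take $U=U_L$. This set is preferred because $L>\tau$. Because $L>c_1$, it contains the set $Q_\delta$ of Lemma 2 below for small $\delta$. Lemmas 1, 2 and 3 therefore give

$$
\limsup_{n\to\infty}\frac{\mathbb E[T_{i,n}]}{\log n}\le\max\Big\{\frac2{u^2},\frac1{h(r)}\Big\}. \tag{5}
$$

Write $\Delta=\Delta_{\mathrm r}(i)$. If $b\sigma_i>(1-\xi)\Delta$, define $r>1$ by $b\sigma_i/\sqrt r=b\sigma_i-(1-\xi)\Delta$, so that $1/h(r)=B^i_{\alpha,\xi}$. Otherwise take $r>1$ so large that $1/h(r)\le A^i_{\alpha,\xi}$. In both cases, every $u\in(0,\xi\Delta/a)$ makes the left side of (4) exceed $c_i-\Delta=\max\{\tau,c_1\}$. As $u\uparrow\xi\Delta/a$, we have $2/u^2\to A^i_{\alpha,\xi}$. Multiplying (5) by $\Delta$ and summing over $i$ proves the regret bound.

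For the last assertion, write $h_+^{-1}(1/A^i_{\alpha,1})=e^{2z}$ with $z>0$. Then $b\sigma_i-(1-\xi_\alpha)\Delta=b\sigma_ie^{-z}$. Hence $B^i_{\alpha,\xi_\alpha}=1/h(e^{2z})=A^i_{\alpha,1}$, which is at most $A^i_{\alpha,\xi_\alpha}$ when $\xi_\alpha\in(0,1)$. Also,

$$
\frac{\Delta^2}{2a^2}=h(e^{2z})\ge z^2\ge(1-e^{-z})^2,
$$

and so

$$
0<1-\xi_\alpha\le\frac{b\sigma_i}{\sqrt2\,a}=\frac{\sigma_i}{2\alpha\sqrt\pi}\,e^{-\Phi^{-1}(\alpha)^2/2}.
$$

The right side tends to zero as $\alpha\to1^-$, and it is less than one if $\sigma_i^2\le\pi$. ∎

*Proof of Lemma 1.* Condition throughout on all the losses $(X_{j,m})$, so that the $p_{j,s}$ are positive constants. For $t>K$, let $\mathbb P_t$ also condition on the earlier rounds. Put $p=p_{1,T_{1,t-1}}$, and let $q$ be the $\mathbb P_t$-probability that no arm other than 1 has its sample in $U$. The samples are independent and $U$ is preferred, so arm 1 is played with probability at least $pq$. Thus

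$$
\mathbb P_t(\text{no sample lies in }U)=(1-p)q\le\Big(\frac1p-1\Big)\,\mathbb P_t(\text{arm 1 is played}).
$$

For each $s$, arm 1 is played in at most one round with $T_{1,t-1}=s$. Summing over $t$ shows that the expected number of rounds with no sample in $U$ is at most $\sum_{s\ge1}(1/p_{1,s}-1)$.

In every other round $t>K$ in which arm $i$ is played, its own sample lies in $U$. For each $s$, the number of such rounds $t\le n$ with $T_{i,t-1}=s$ is at most one, and its expectation is at most $np_{i,s}$. Add the initial pull and average over the losses. ∎

**Lemma 2 (The optimal arm).** *Suppose that $\sigma_1\le1$ and that, for some $\delta\in(0,1/3)$, the set $U$ contains*

$$
Q_\delta=\{(\theta,\kappa):\ \theta-\mu_1\le3\delta,\ \ \sigma_1^2\kappa\ge1-3\delta\}.
$$

*Then $\Lambda_1<\infty$.*

*Proof.* Let $P_s$ and $P_s'$ be the $\Pi_{1,s}$-probabilities of the two conditions that define $Q_\delta$. Then $p_{1,s}\ge P_sP_s'$.

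*The mean.* The density of $\theta-\mu_1$ is $f(x)\propto\exp\big(sx(\hat\mu_{1,s}-\mu_1)-sx^2/2\big)$. By (2) and $\sigma_1\le1$,

$$
\mathbb E\bigg[\frac{f(x)}{f(y)}\bigg]=\exp\Big(\frac s2\big(\sigma_1^2(x-y)^2-x^2+y^2\big)\Big)\le e^{-sy(x-y)}.
$$

Apply (1) with $I=(-\infty,3\delta]$ and $J=[\delta,2\delta]$ to obtain

$$
\mathbb E\Big[\frac1{P_s}-1\Big]\le\frac1\delta\int_{3\delta}^\infty e^{-s\delta(x-2\delta)}\,dx=\frac{e^{-s\delta^2}}{s\delta^2}=:\eta_s .
$$

*The precision.* Put $k=(s-1)/2$. The density of $\sigma_1^2\kappa$ is $f(x)\propto x^k\exp\big(-x(1+S_{1,s})/(2\sigma_1^2)\big)$ on $(0,\infty)$. For $0<x<y<1$, (2) gives

$$
\mathbb E\bigg[\frac{f(x)}{f(y)}\bigg]=e^{(y-x)/(2\sigma_1^2)}\bigg(\frac{x}{y(1-y+x)}\bigg)^k .
$$

Take $I=[1-3\delta,\infty)$ and $J=[1-2\delta,1-\delta]$. For $0<x<1-3\delta$ and $y\in J$,

$$
y(1-y+x)=x+(y-x)(1-y)\ge x+\delta^2\ge x(1+\delta^2).
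$$

Hence (1) gives

$$
\mathbb E\Big[\frac1{P_s'}-1\Big]\le\frac{e^{1/(2\sigma_1^2)}}{\delta}\,(1+\delta^2)^{-(s-1)/2}=:\zeta_s .
$$

The variables $P_s$ and $P_s'$ are independent, since they are functions of $\hat\mu_{1,s}$ and $S_{1,s}$ respectively. Therefore $\mathbb E[1/p_{1,s}]-1\le(1+\eta_s)(1+\zeta_s)-1$, which is summable over $s\ge1$. ∎

**Lemma 3 (A non-optimal arm).** *Let $u>0$, $r>1$ and $L<c(\mu_i-u,\sigma_i/\sqrt r)$, and put $\gamma=\min\{u^2/2,h(r)\}$. For $U=U_L$, we have $\Lambda_2\le\gamma^{-1}\log n+O(1)$.*

*Proof.* By continuity, choose $m<\mu_i$ and $0<w<\sigma_i$ with $L<c(m-u,w/\sqrt r)$. Define

$$
G_s=\{\hat\mu_{i,s}\ge m,\ \ S_{i,s}\ge(s+1)w^2\}.
$$

By (3), $\mathbb P(G_s^c)$ decays exponentially in $s$.

A sample from $\Pi_{i,s}$ can be written as $\theta=\hat\mu_{i,s}+Z/\sqrt s$ and $\kappa=W/(1+S_{i,s})$, where $Z\sim\mathcal N(0,1)$ and $W\sim\chi^2_{s+1}$. On $G_s$, its score exceeds $L$ unless $Z\le-u\sqrt s$ or $W\ge r(s+1)$. So (3) gives $p_{i,s}\le2e^{-\gamma s}$ on $G_s$, and

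$$
\Lambda_2\le\sum_{s\ge1}\mathbb P(G_s^c)+\sum_{s\ge1}\min\{1,2ne^{-\gamma s}\}
\le O(1)+\frac{\log(2n)}\gamma+\frac1{1-e^{-\gamma}}. \tag{6}
$$

∎

## B. Proof of Theorem 2

The derivation of (5) from (4) did not use infeasibility. For $i\notin\mathcal K_\tau$, put $\Delta=\Delta_\tau(i)$. Since $c_1\le\tau$, we again have $c_i-\Delta=\max\{\tau,c_1\}$, and the rest of the proof of Theorem 1 applies unchanged. ∎

## C. Proof of Theorem 3

Fix $i\in\mathcal K_\tau\setminus\mathcal K^*$ and $0<\varepsilon<\Delta(i)/2$. The set $U=U_\tau\cap\{\theta\le\mu_1+\varepsilon\}$ is preferred. Since $c_1<\tau$, it contains $Q_\delta$ for small $\delta$, so $\Lambda_1<\infty$ by Lemma 2.

On $G_s=\{\hat\mu_{i,s}\ge\mu_i-\varepsilon\}$, (3) gives $p_{i,s}\le e^{-\gamma s}$ with $\gamma=(\Delta(i)-2\varepsilon)^2/2$. Also $\mathbb P(G_s^c)$ is summable, so (6) holds. Lemma 1 yields

$$
\limsup_{n\to\infty}\frac{\mathbb E[T_{i,n}]}{\log n}\le\frac2{(\Delta(i)-2\varepsilon)^2}.
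$$

Let $\varepsilon\downarrow0$, multiply by $\Delta(i)$, and sum over $i$. ∎

## D. Proof of Theorem 4

We generate some of the algorithm's randomness in advance, which does not change its law. For $j\ne1$ and $s\ge1$, let the *first* sample that arm $j$ draws while it has $s$ observations be

$$
\Big(\hat\mu_{j,s}+\frac{Z_{j,s}}{\sqrt s},\ \frac{W_{j,s}}{1+S_{j,s}}\Big),
$$

and call its score $Y_{j,s}$. For arm 1, write $\theta_{1,t}=\hat\mu_{1,T_{1,t-1}}+Z_t/\sqrt{T_{1,t-1}}$. Here $Z_{j,s},Z_t\sim\mathcal N(0,1)$ and $W_{j,s}\sim\chi^2_{s+1}$ are independent of one another and of the losses.

By (3) and the Borel–Cantelli lemma, $Y_{j,s}\to c_j$ almost surely as $s\to\infty$. Hence there is a constant $L\ge\tau$ such that

$$
E_1=\{Y_{j,s}\le L\text{ for all }j\ne1,\ s\ge1\}
$$

has probability at least $1/2$. Put $x_n=\sqrt{2\log(2n)}$, and define

$$
E_2=\{Z_t\ge-x_n\text{ for all }K<t\le n\},\qquad E_3=\{X_{1,1}\ge L/a+x_n\}.
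$$

The three events are independent. By (3) and a union bound, $\mathbb P(E_2)\ge1/2$. Integrating the density of $X_{1,1}$ over $[L/a+x_n,\,L/a+x_n+1]$ gives $\mathbb P(E_3)\ge n^{-1/\sigma_1^2-o(1)}$.

On $E_1\cap E_2\cap E_3$, we show by induction that arm 1 is not played in any round $t$ with $K<t\le n$. Suppose it was not played in rounds $K+1,\dots,t-1$. Its score in round $t$ then exceeds $a(X_{1,1}+Z_t)\ge L$. Some arm $j\ne1$ is drawing its first sample since its latest pull: any such arm if $t=K+1$, and the arm played in round $t-1$ otherwise. That sample lies in $U_L$. Since $U_L$ is preferred, arm 1 is not played in round $t$.

It follows that

$$
\mathcal R_n^{\mathsf{risk}}\ge\frac{n-1}4\,\mathbb P(E_3)\,\min_{j\ne1}\Delta_{\mathrm r}(j)\ge n^{1-1/\sigma_1^2-o(1)}.
$$

∎
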